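# Hypotrochoids and Chaos in the Circular Control Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper finds the infimum of area in the circular control problem for every radius of the control disk, and proves that the extremals of the problem can be chaotic. Hales and Vajjha introduced this problem as a rotationally symmetric model of Reinhardt's packing problem. Its radius $\rho$ is normalized so that the disks inscribed in and circumscribed about Reinhardt's control triangle have $\rho=1$ and $\rho=2$.

For $\rho\le1$, the minimizer is a hypotrochoid with eightfold symmetry, unique up to area-preserving linear maps. At $\rho=1$ its area is $399\pi/400$. For $\rho>1$, under the star condition that keeps the state equation nonsingular, no minimizer exists, and the infimum is $7\pi/(4+\sqrt{9+7/\rho^2})$. In particular, the relaxation to the circumscribed disk bounds packing density only by $0.8721\ldots$.

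For $1/2<\rho\le1$, and for $\rho$ slightly larger than $1$, the extremal flow has a topological horseshoe for an open set of values of its two conserved quantities. This proves the conjecture of Hales and Vajjha that chaos occurs for some parameter values. No proof uses a computer.

## 1. Introduction

Hales and Vajjha [HV] proved that the most unpackable centrally symmetric convex disk is a smoothed polygon. They worked with an optimal control problem on $\mathrm{SL}_2(\mathbb R)$ whose control set is a triangle of normalized curvatures. Part IV of their book replaces the triangle with a circular disk, in the hope of obtaining a simpler model and a source of lower bounds. This paper determines how good those lower bounds are, and shows that the dynamics of the model are not simple.

### 1.1 The Circular Control Problem

Let $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ and $R=\exp(\pi J/3)$. On $\mathfrak{sl}_2(\mathbb R)$ put
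$$(X,Y)=-\tfrac12\operatorname{tr}(XY),\qquad X\times Y=\tfrac12[X,Y].$$
Then $(X,X)=\det X$. The sheet $\mathbf H=\{X:(X,X)=1,\ (J,X)>0\}$ is a hyperbolic plane of curvature $-1$. We write $r$ for the distance from $J$ to $X$, so that $(J,X)=\cosh r$. For $e\perp J$, put $|e|^2=-(e,e)$.

**Problem 1.1** (Circular control [HV, Chs. 9–10]). Fix $\rho>0$. A *trajectory* is a Lipschitz solution $(g,X):[0,t_f]\to\mathrm{SL}_2(\mathbb R)\times\mathbf H$ of
$$g_t=gX,\qquad X_t=\frac{X\times Z}{(Z,X)},\qquad Z=J+\rho e(t),\quad e\perp J,\quad |e|\le1, \tag{1.1}$$
with $e$ measurable, that satisfies the *star condition* $\rho\tanh r<1$. It is *closed* if $g(t_f)=g(0)R$ and $X(t_f)=R^{-1}X(0)R$. Among closed trajectories, minimize
$$\operatorname{cost}=3\int_0^{t_f}(J,X)\,dt.$$

The star condition says that $(Z,X)>0$ for every control. It is automatic when $\rho\le1$.

The images under $g(t)$ of the sixth roots of unity join into a closed plane curve, and the cost is the area it encloses. In the Reinhardt problem, area $c$ corresponds to packing density $c/\sqrt{12}$.

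### 1.2 History of the Problem

Reinhardt [R] conjectured in 1934 that the smoothed octagon, of density $0.902414\ldots$, is the most unpackable centrally symmetric disk. Ennola [E] and Tammela [T] obtained the lower bounds $0.88$ and $0.8926$. Hales [H2] formulated the question as a control problem. Xue [X] recently gave a computer-assisted proof of the conjecture, and reports independent proofs by Vu-Le and Schmutz. Those results concern the triangular control set, and we do not use them.

Circular control first appears in Vajjha's thesis [V]. The book [HV] finds a conserved angular momentum. It also proves that the truncation of the extremal equations at the singular locus, the Fuller system, has simple dynamics on the zero set of its conserved quantities. It leaves three questions open.

1. Is a hypotrochoid the global optimizer of some control problem [HV, §B.1]?
2. What lower bound comes from relaxing the triangle to its circumscribed disk [HV, §1.3]?
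3. Are the untruncated extremals chaotic for some parameter values? This is conjectured on numerical evidence in [HV, §§1.3, B.2].

### 1.3 Summary

Part I answers the first two questions. We identify $\mathbb R^2$ with $\mathbb C$.

**Theorem A.** *Let $0<\rho\le1$, and define $b\in(0,1/7]$ by $\rho=6b/(1-7b^2)$. Every closed trajectory satisfies*
$$\operatorname{cost}\ge\pi\Big(1-\frac{6b^2}{49-b^2}\Big).$$
*Up to left multiplication by $\mathrm{SL}_2(\mathbb R)$ and the choice of starting point, equality holds exactly for*
$$g\,\zeta=\frac{7e^{i\theta}\zeta+be^{-7i\theta}\bar\zeta}{\sqrt{49-b^2}},\qquad 0\le\theta\le\pi/3, \tag{1.2}$$
*reparameterized so that $\det X=1$.*

The curve traced by (1.2) is a convex hypotrochoid with eightfold symmetry. For the inscribed disk it is a multiple of $e^{i\theta}+e^{-7i\theta}/49$, and its area is $399\pi/400$.

**Theorem B.** *Let $\rho>1$. Problem 1.1 has no minimizer, and the infimum of the cost is $\pi a_\rho$, where*
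$$a_\rho=\frac{7}{4+\sqrt{9+7/\rho^2}}.$$

Thus the infimum jumps from $399\pi/400$ to $7\pi/8$ as soon as the disk protrudes from the triangle. For the circumscribed disk, the corresponding density is
$$\frac{14}{8+\sqrt{43}}\cdot\frac{\pi}{\sqrt{12}}=0.8721\ldots.$$
This is below Ennola's bound, and enlarging the state space can only lower it.

Part II answers the third question. The *reduced extremal flow* is the flow of normal Pontryagin extremals with costates $\Lambda_1,\Lambda_R$ and $\Lambda_R\ne0$, after discarding $g$ and dividing by rotations. Section 5 gives its equations. It conserves $d=\det\Lambda_1$ and the angular momentum $\mathcal A$.

We say that a flow has an *$L$-horseshoe* if some cross-section contains a compact set, invariant under the first return map, with two properties:

- the return map on this set is semiconjugate onto the full shift on $L$ symbols;
- every periodic sequence is the image of a periodic point.

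For $L\ge2$, such a flow has positive topological entropy on a compact invariant set, and exponentially many periodic orbits.

**Theorem C.** *For every $L\ge2$ there is $\rho_0>1$ with the following property. For each $\rho\in(1/2,\rho_0)$ there is a nonempty open set of values $(d,\mathcal A)$, with $d<0$, on whose level sets the reduced extremal flow has an $L$-horseshoe.*

The chaotic extremals travel far from $J$, and we do not claim that they bound convex disks. The theorem makes no assertion about the circumscribed disk, or about the particular parameters plotted in [HV].

The proof of Theorem A is a Fourier argument in the style of Hurwitz. It is a global counterpart of the second variation at the circle studied by Mahler and Hales [H1]. Part I also uses Kuperberg's interpretation of the cost as a hyperbolic area [HV, §B.3].

The horseshoe comes from orbits that shadow a homoclinic orbit to a family of cycles. This mechanism is familiar from the work of Bolotin and Negrini [BN]. We prove the version we need using covering relations, as in [ZG]. The main work is to verify its hypothesis, which we do with an explicit separatrix map (compare [PT]) and an explicit solution. Chaos of a different kind, produced by chattering, was found for triangular controls in [HLZ].

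# Part I. Least Area

## 2. Coordinates

We use the identities
$$XY=-(X,Y)I+X\times Y,\qquad U\times(V\times W)=(U,W)V-(U,V)W.$$
With $\nu=g_t=gX$, they show that the second equation of (1.1) is equivalent to
$$\nu^{-1}\nu_t=Z/(Z,X). \tag{2.1}$$

Every real $2\times2$ matrix has the form $\zeta\mapsto p\zeta+\overline{q\zeta}$, and we identify it with $\psi=(p,q)\in\mathbb C^2$. Right multiplication by $J$ becomes multiplication by $i$. The determinant becomes the Hermitian form $\langle\psi,\psi\rangle=|p|^2-|q|^2$, taken conjugate-linear in the first variable. For $g\in\mathrm{SL}_2(\mathbb R)$ and traceless $Y$,
$$\langle g,gY\rangle=i(J,Y),\qquad\langle gY,gY\rangle=(Y,Y). \tag{2.2}$$

Along a trajectory, write
$$g=\psi=e^{i\theta}(S,y),\qquad S=\sqrt{1+|y|^2},\qquad y=e^{i\varphi}\sinh\delta.$$
The curve $\gamma=gJg^{-1}$ in $\mathbf H$ has polar coordinates $(2\delta,\varphi)$ about $J$. We orient $\mathbf H$ by $\varphi$.

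Since $\gamma_t=2g(X\times J)g^{-1}$, the speed of $\gamma$ is $2\sinh r$. That is,
$$\sinh^2r=\delta_t^2+\sinh^2\delta\cosh^2\delta\,\varphi_t^2.$$
Together with (2.2), this gives
$$\theta_t=\cosh r+\varphi_t\sinh^2\delta,\qquad|\varphi_t|\sinh^2\delta\le\tanh\delta\sinh r,\qquad|y_t|\le\cosh\delta\sinh r. \tag{2.3}$$
In particular, $0<\theta_t<2\cosh r$.

**Lemma 2.1.** *Suppose that a closed trajectory has cost $\pi a$ with $a\le1$. Then $t_f\le\pi/3$, the angle $\theta$ increases by exactly $\pi/3$, and the closed curve $\gamma$ encloses signed area $\frac{2\pi}3(1-a)$.*

*Proof.* We have $t_f\le\int\cosh r\,dt=\pi a/3$. The increase of $\theta$ lies in $(0,2\pi/3)$ and is congruent to $\pi/3$ modulo $2\pi$, so it equals $\pi/3$. The signed area is $\oint(\cosh2\delta-1)\,d\varphi=2\oint\sinh^2\delta\,d\varphi$. Now integrate the first equation of (2.3). ∎

## 3. Disks inside the Triangle

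In this section $\rho\le1$, and a prime denotes $d/d\theta$.

### 3.1 The Hypotrochoid

Let $\psi=S(e^{i\theta},\frac b7e^{7i\theta})$, with $S^2=49/(49-b^2)$. This is (1.2). We compute
$$\operatorname{Im}\langle\psi,\psi'\rangle=S^2(1-b^2/7),\qquad\langle\psi',\psi'\rangle=S^2(1-b^2),$$
$$\operatorname{Im}\langle\psi',\psi''\rangle=S^2(1-7b^2),\qquad\langle\psi'',\psi''\rangle=S^2(1-49b^2).$$
The first line shows that the time $t=S\sqrt{1-b^2}\,\theta$ makes $X\in\mathbf H$, and that the cost is the one stated in Theorem A.

For $Y=\nu^{-1}\nu_t$, the second line gives $(J,Y)>0$ and
$$\frac{(Y,Y)}{(J,Y)^2}=\frac{(1-49b^2)(1-b^2)}{(1-7b^2)^2}=1-\rho^2.$$
By (2.1), the curve is a closed trajectory with $|e|=1$.

### 3.2 Centering

It remains to consider an arbitrary closed trajectory of cost $\pi a$ with $a\le1$. Extend it to all times by $g(t+t_f)=g(t)R$. Then $y$ is a function of $\theta$ of period $\pi/3$, with Lipschitz derivative.

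**Lemma 3.1.** *After multiplying $g$ on the left by a constant in $\mathrm{SL}_2(\mathbb R)$, the function $y(\theta)$ has mean zero and $|y'|\le0.9$.*

*Proof.* The squared speed of $X$ in $\mathbf H$ is $1-(Z,Z)/(Z,X)^2\le1$. In time $t_f\le\pi/3$, the point $X$ moves to its image under a rotation by $2\pi/3$ about $J$. Hence at all times
$$\sinh r\,\sin(\pi/3)\le\sinh(\pi/6),\qquad\text{so that}\quad\tanh r<0.5347.$$
The length of $\gamma$ is therefore less than $2(0.5347)\pi/3<1.12$. Thus $\gamma$ lies in the interior of the disk $\mathbf D$ of radius $0.56$ about $\gamma(0)$.

A left translation moves any chosen center $c\in\mathbf D$ to $J$, and so defines functions $\theta,\delta,y$ depending on $c$. The mean of $y$ vanishes exactly when the tangent vector
$$V(c)=\int\sinh\delta\cdot(\text{unit vector at }c\text{ pointing to }\gamma)\,d\theta$$
vanishes, the integral being taken over one period. Since $d\theta>0$, this continuous vector field points inward on $\partial\mathbf D$. So it has a zero in $\mathbf D$.

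For that center $\delta<0.56$, and (2.3) gives
$$|y'|\le\frac{\cosh\delta\tanh r}{1-\tanh\delta\tanh r}<\frac{1.161\cdot0.535}{1-0.508\cdot0.535}<0.9.\qquad∎$$

Expand $y=\sum y_ke^{ik\theta}$ and $S=\sum S_ke^{ik\theta}$, with $k\in6\mathbb Z$. Put
$$\tilde y=y_6e^{6i\theta},\qquad\eta=y-\tilde y.$$
Let $\|\cdot\|$ denote the root mean square over a period.

**Lemma 3.2.** $\|S''\|\le\frac34\|\eta''\|$.

*Proof.* Put $K=0.9$. Since $y$ has mean zero and period $\pi/3$, we have $|y|\le\pi K/12$. Also $|\tilde y'|\le K$ and $|\tilde y''|\le6K$. The frequencies of $\eta$ satisfy $|k|\ge6$, so $36\|\eta\|\le6\|\eta'\|\le\|\eta''\|$.

Let $N=|y|^2$. Because $|\tilde y|$ is constant,
$$\tfrac12N''=\operatorname{Re}\big(\bar y\eta''+\bar\eta\,\tilde y''+\bar\eta'(y'+\tilde y')\big).$$
Hence $\frac12\|N''\|\le K(\frac\pi{12}+\frac16+\frac13)\|\eta''\|\le0.69\|\eta''\|$.

Finally, $S''=N''/(2S)-N'^2/(4S^3)$, with $|N'|\le\pi K^2/6$ and $\|N'\|\le\|N''\|/6$. Therefore
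$$\|S''\|\le(1+\pi K^2/72)\cdot\tfrac12\|N''\|\le\tfrac34\|\eta''\|.\qquad∎$$

### 3.3 Proof of Theorem A

The function $\psi(\theta)$ has frequencies $k+1$. Put $c_k=|S_k|^2-|y_k|^2$. Parseval's identity and Lemma 2.1 give
$$\sum c_k=1,\qquad\sum(k+1)c_k=a.$$

Let $\sigma=dt/d\theta$ and $c=1/(Z,X)$. By (2.1) and (2.2),
$$\langle\psi',\psi'\rangle=\sigma^2,\qquad\operatorname{Im}\langle\psi',\psi''\rangle=\sigma^3c,\qquad\langle\psi'',\psi''\rangle=\sigma'^2+\sigma^4c^2(Z,Z).$$
Put $\lambda=(1-7b^2)/(1-b^2)\in(0,1)$. Since $(Z,Z)\ge1-\rho^2\ge0$, we obtain
$$\langle\psi'',\psi''\rangle\ge(1-\rho^2)\big(2\lambda\operatorname{Im}\langle\psi',\psi''\rangle-\lambda^2\langle\psi',\psi'\rangle\big).$$
Taking means,
$$\sum P(k+1)c_k\ge0,\qquad P(n)=n^2\big((1-\rho^2)(n-\lambda)^2+\rho^2n^2\big). \tag{3.1}$$
On the hypotrochoid, $\sigma$ is constant, $\sigma c=\lambda$ and $|e|=1$. So equality holds in (3.1), which gives $49P(1)=b^2P(7)$.

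Now subtract from $P$ its chord through $n=1$ and $n=7$. With $\omega=\lambda(1-\rho^2)\in[0,1]$,
$$\begin{aligned}W(k)&:=P(k+1)-P(1)-\tfrac k6\big(P(7)-P(1)\big)\\&=k(k-6)\big(k^2+(10-2\omega)k+66-18\omega+\omega\lambda\big).\end{aligned}$$
We need two bounds on $W$ for $k\in6\mathbb Z$.

First, the even part of $W$ is $k^4+(6-6\omega+\omega\lambda)k^2\le\frac76k^4$.

Second, $W(k)\ge\frac23k^4$ for $k\ne6$. Indeed, for $k\ge12$,
$$W(k)\ge k(k-6)(k^2+8k+48)=k(k^3+2k^2-288)\ge k^4.$$
For $k=-j\le-6$,
$$W(k)\ge j(j+6)(j^2-10j+60)=j(j^3-4j^2+360)\ge\tfrac23j^4.$$

Since $S$ is real, $|S_k|=|S_{-k}|$. Lemma 3.2 now gives
$$\sum W(k)c_k\le\tfrac76\|S''\|^2-\tfrac23\|\eta''\|^2\le-\tfrac1{96}\|\eta''\|^2.$$
Substituting into (3.1), we find
$$0\le P(1)+\frac{a-1}6\big(P(7)-P(1)\big)-\tfrac1{96}\|\eta''\|^2.$$
Hence $a\ge1-6b^2/(49-b^2)$.

Equality forces $\eta=0$. Then $a=1-6|y_6|^2$ determines $|y_6|$. The argument of $y_6$ is removed by a left rotation and a shift of $\theta$, which leaves (1.2). ∎

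## 4. Disks Protruding from the Triangle

We prove Theorem B. Let $\rho>1$. The number $a_\rho$ is the unique root in $(0,1)$ of
$$(1-a)(7-a)-a^2/\rho^2. \tag{4.1}$$

### 4.1 The Lower Bound

The hyperbolic isoperimetric inequality [O] says that a simple closed curve of length $\ell$ encloses area at most $\sqrt{4\pi^2+\ell^2}-2\pi$.

This function of $\ell$ is convex and vanishes at zero, so it is superadditive. The same bound therefore holds for the signed area of any closed $C^1$ curve. To see this, approximate the curve by a polygon in general position and split the polygon into simple loops.

Consider a closed trajectory of cost $\pi a$ with $a\le1$. By the star condition, $\gamma$ has length
$$2\int\sinh r\,dt<\frac{2\pi a}{3\rho}.$$
Lemma 2.1 and the isoperimetric inequality give $a^2/\rho^2>6(1-a)+(1-a)^2$. Hence $a>a_\rho$.

### 4.2 A Minimizing Sequence

Fix $X_0\in\mathbf H$ with $v=\tanh r<1/\rho$. Two motions keep $r$ constant.

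- *Rest.* The control $Z=X/\cosh r$ is admissible and keeps $X$ fixed.
- *Whirl.* Write $X=J\cosh r+e\sinh r$, and use this $e$ as the control. Then $X$ rotates about $J$, in the sense of $J\times$, with angular velocity
$$\frac{\rho-v}{(1-\rho v)\sinh r}.$$
This velocity tends to infinity as $v\to1/\rho$.

Let $N$ be a large integer, and put $\beta=4\pi/(3N)$. Given $a>0$, rest for time $T=\pi a/(3N\cosh r)$, and then whirl through the angle $2\pi-2\beta$.

This takes $X_0$ to $e^{-\beta J}X_0e^{\beta J}$. It takes $g=I$ to $h=e^{TX_0}w$, where $w$ is independent of $a$ and tends to $I$ as $v\to1/\rho$. After $N$ repetitions,
$$X=R^{-1}X_0R,\qquad g=(he^{-\beta J})^Ne^{N\beta J}=-(he^{-\beta J})^NR.$$
The trajectory is therefore closed provided that
$$\cos(\pi/N)-\tfrac12\operatorname{tr}(he^{-\beta J})=0. \tag{4.2}$$

As $v\to1/\rho$, the half-trace tends to $\cos T\cos\beta+\cosh r\sin T\sin\beta$. Multiply the left side of (4.2) by $18N^2/\pi^2$, let $v\to1/\rho$, and then let $N\to\infty$. The limit is
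$$(1-\rho^{-2})a^2-8a+7,$$
which is (4.1) and changes sign at $a_\rho$.

Choose first $N$ large and then $v$ close to $1/\rho$. The intermediate value theorem gives solutions $a$ of (4.2) arbitrarily close to $a_\rho$. The rests cost $\pi a$ in total, and the cost of the whirls tends to zero. This proves Theorem B. ∎

# Part II. Chaos

The local notation of Part I is not carried over.

## 5. State and Costate Equations

Take the cost multiplier to be $-1$, and put
$$\Lambda_1=-\tfrac32Q,\qquad\Lambda_R=3N,\qquad s=(J-Q,X),\qquad M=N+sX,\qquad\mu=(Z,X).$$
The extremal equations of [HV, Ch. 6] become
$$X_t=\frac{X\times Z}\mu,\qquad Q_t=2Q\times X,\qquad N_t=\frac{M\times Z}\mu+(Q-J)\times X,$$
with $(N,X)=0$. The control maximizes the Hamiltonian $-3(M,Z)/(X,Z)$, and the maximum is zero. The conserved quantities are $d=\frac94(Q,Q)$ and $\mathcal A=3(J,Q-2N)$.

When $N\ne0$, the maximum condition says precisely that
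$$M=m(\rho J+e),\qquad Z=J+\rho e,\qquad|e|=1,\quad m>0.$$

Put $F=Q-J+M-2N$, so that $(F,X)=0$. From now on, a prime denotes $d/d\tau$, where $dt=\mu\,d\tau$.

**Lemma 5.1.** *In these variables the extremal equations are*
$$X'=X\times Z,\qquad F'=F\times Z+2\mu\,J\times X,\qquad M'=(F+2M)\times Z. \tag{5.1}$$

*Proof.* Put $G=Q-J$. Then $s'=-(G,X\times Z)$. Expanding $Z\times((G\times X)\times X)$ in two ways gives
$$\mu\,G\times X+s'X=(G+sX)\times Z.$$
Hence $M'=(M+G+2sX)\times Z=(F+2M)\times Z$. The equation for $F=G+M-2N$ follows by substitution. The change of variables is invertible, with $s=(M,X)$. ∎

We divide by rotations by taking components in the moving frame $(J,e,J\times e)$. In this frame $(X,X)=x_0^2-x_1^2-x_2^2$, and (5.1) reads
$$\begin{aligned}x_0'&=\rho x_2,&x_1'&=\kappa x_2,&x_2'&=\rho x_0-\kappa x_1,\\f_0'&=\rho f_2,&f_1'&=\kappa f_2-2\mu x_2,&f_2'&=\rho f_0-\kappa f_1+2\mu x_1,\\m'&=f_2,\end{aligned}\tag{5.2}$$
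where
$$\kappa=2\rho^2-1+\frac{\rho f_0-f_1}m,\qquad\mu=x_0-\rho x_1,\qquad s=m(\rho x_0-x_1).$$

We study (5.2) for $m>0$ and $(F,X)=0$, but we now allow any value of $\varepsilon=(X,X)$. Put
$$p=2m(\rho f_0-f_1)+(\rho^2-1)m^2.$$
Direct differentiation gives
$$p'=4\mu mx_2,\qquad(F,F)'=4\mu(f_1x_2-f_2x_1),$$
$$(sx_0)'=\rho\varepsilon f_2+\mu(f_1x_2-f_2x_1+mx_2).$$
Thus (5.2) conserves $\varepsilon$ and
$$A=\rho m-f_0,\qquad D=p+(F,F)-4sx_0+4\rho\varepsilon m. \tag{5.3}$$

The system has the scaling symmetry $(X,F,m)\mapsto(cX,c^2F,c^2m)$. Consequently, a solution with $\varepsilon>0$ and $x_0>0$ that satisfies the star condition after rescaling is an extremal. Its conserved quantities are
$$d=\tfrac94\Big(\frac D{\varepsilon^2}-\frac{2A}\varepsilon+1\Big),\qquad\mathcal A=3\Big(1-\frac A\varepsilon\Big). \tag{5.4}$$
The system is also reversible, under $(\tau,x_2,f_2)\mapsto(-\tau,-x_2,-f_2)$.

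### 5.1 Null Solutions

A *null solution* is one with $\varepsilon=0$ and $x_0>0$. Along it, $F\times X=kX$ for a real function $k$ with $k^2=-(F,F)$. In components,
$$kx_0=f_2x_1-f_1x_2,\qquad kx_1=f_2x_0-f_0x_2,\qquad kx_2=f_0x_1-f_1x_0. \tag{5.5}$$
Differentiating $F\times X=kX$ by (5.1) gives
$$k'=2\mu x_0. \tag{5.6}$$
We write $k_\pm$ for the limits of $k$ in forward and backward time, when they exist. Time reversal changes the sign of $k$.

## 6. A Criterion for a Horseshoe

Fix $\rho,A,D$. Suppose that we are given an analytic family of *cycles* $O_\ell$, for $\ell$ in an open interval of positive numbers. By this we mean periodic solutions of (5.2) with $X=0$ and $(F,F)=-\ell^2$, on which $m$ has a nondegenerate minimum.

Near these cycles, set $\ell=\sqrt{-(F,F)}$. Choose future-pointing null vectors $n_\pm$, depending analytically on $F$, with
$$F\times n_\pm=\pm\ell n_\pm,\qquad(n_+,n_-)=\tfrac12.$$
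Write $X=\xi_+n_++\xi_-n_-$. Then $\varepsilon=\xi_+\xi_-$.

Take the section $f_2=0$ near the minimum of $m$. On the cycles, the Jacobian of $((F,F),D)$ with respect to $(m,f_1)$ is $-4mf_2'\ne0$. So $(\ell,\xi_+,\xi_-)$ are coordinates on the section.

The return map $P$ preserves $\xi_+\xi_-$ and both faces $\xi_\pm=0$, and it commutes with $X\mapsto-X$. It therefore has the form
$$\bar\ell=\ell+O(\xi_+^2+\xi_-^2),\qquad\bar\xi_\pm=\xi_\pm\exp\big(\mp\Delta(\ell)+O(\xi_+^2+\xi_-^2)\big). \tag{6.1}$$
We assume that $\Delta>0$.

Work in a small box in which $\xi_\pm\ge0$. Summing geometric series shows that along any orbit segment in the box,
$$|\ell_j-\ell_i|\le C(\xi_{+,i}^2+\xi_{-,j}^2),\qquad i\le j. \tag{6.2}$$

On the face $\xi_-=0$, the forward limit of $\ell_j$ is a function $v(\ell,\xi_+)=\ell+O(\xi_+^2)$, and $k_+=v$. On the face $\xi_+=0$, the backward limit is a function $u(\ell,\xi_-)=\ell+O(\xi_-^2)$, and $k_-=-u$. Both functions are analytic, because the iterates converge uniformly in a complex neighborhood.

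The null solutions leaving $O_{\ell_0}$ are those through the curve $\{\xi_+=0,\ u=\ell_0\}$. Modulo time translation, they form a circle.

**Proposition 6.1.** *Suppose that $\Delta'(\ell_0)>0$. Suppose also that, on some arc of this circle, every solution tends to a cycle $O_{k_+}$ of the family, and $k_+-\ell_0$ takes both signs. Then for every $L$ and all sufficiently small $\varepsilon>0$, the level $(A,D,\varepsilon)$ has an $L$-horseshoe with $x_0>0$. For fixed $\varepsilon$, it persists under small changes of $\rho,A,D$.*

*Proof.* **A rectangle.** The function $k_+-\ell_0$ is analytic on the arc, so it changes sign at an isolated zero. Choose a point $z_*$ of the corresponding solution on the face $\xi_+=0$, with $\xi_-$ very small. Following this solution until it is again close to $O_{\ell_0}$ defines a transition map $G$ from a neighborhood of $z_*$ into the box. The point $G(z_*)$ lies on the face $\xi_-=0$.

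Use $(u,\xi_-)$ as coordinates on each level $\varepsilon\ge0$ near $z_*$, and write $G_\varepsilon$ for the restriction of $G$. Choose a small rectangle around $z_*$,
$$\mathcal R=\{|u-\ell_0|\le\delta,\ \alpha\le\xi_-\le\beta\},$$
with the following two properties:

- $v\circ G_0-\ell_0$ has strict opposite signs on the sides $\xi_-=\alpha$ and $\xi_-=\beta$;
- $\Delta$ is strictly increasing on the range of $v\circ G_0$.

To keep all iterates defined, modify $P$ on the level $\varepsilon>0$. In the coordinates $(\ell,\xi_-)$, interpolate between $P$ for $\xi_-\le2\beta$ and the identity for $\xi_-\ge3\beta$. Call the result $\tilde P$. The maps $\Psi_n=\tilde P^nG_\varepsilon$ are continuous on $\mathcal R$.

**The passage near the cycles.** Let $z\in\mathcal R$, and write $v=v(G_0z)$. We claim that, uniformly in $z$ as $\varepsilon\to0$:

(i) the number of steps needed to reach $\xi_-\ge\alpha$, or $\xi_->\beta$, is $(1+o(1))\log(1/\varepsilon)/\Delta(v)$;

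(ii) any iterate with $\alpha\le\xi_-\le\beta$ has $u=v+o(1)$.

To see this, fix a large integer $i_0$. As $\varepsilon\to0$, the first $i_0$ iterates approach an orbit on the face $\xi_-=0$. So $\ell_{i_0}$ is close to $v$. By (6.2), $\ell_j$ stays close to $v$ until $i_0$ steps before the exit.

The initial value of $\xi_-$ is comparable to $\varepsilon$, so (6.1) gives (i). The last $i_0$ iterates approach an orbit on the face $\xi_+=0$, along which $u$ is constant. This gives (ii), on letting $i_0\to\infty$.

**Covering.** Let $n$ range over the $L$ integers that follow $\lfloor\log(1/\varepsilon)/\Delta(\ell_0)\rfloor$. For small $\varepsilon$, statements (i) and (ii) imply:

(a) $\Psi_n$ sends one of the sides $\xi_-=\alpha,\beta$ into $\xi_-<\alpha$, and the other into $\xi_->\beta$;

(b) if $\Psi_n(z)$ has $\alpha\le\xi_-\le\beta$, then it has $|u-\ell_0|<\delta$.

For (b), note that (i) forces $v$ to be close to $\ell_0$.

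Since $\mathcal R$ is small, the compact sets $K_n=\mathcal R\cap\Psi_n^{-1}\mathcal R$ are disjoint. On $K_n$, the map $\Psi_n$ is the first return map of the flow to $\mathcal R$.

Let $(n_j)$ be a periodic sequence of period $q$. On $\mathcal R^q$, consider the equations
$$\xi_-(\Psi_{n_j}z_j)=\xi_-(z_{j+1}),\qquad\hat u(\Psi_{n_j}z_j)=u(z_{j+1}),$$
where $\hat u$ is $u$ truncated to $[\ell_0-\delta,\ell_0+\delta]$.

The Poincaré–Miranda theorem says that a continuous map from a box to Euclidean space has a zero if each component has weakly opposite signs on the corresponding pair of faces. By (a), it applies to these equations. By (b), the truncation is inactive at the solution. We obtain a periodic orbit with itinerary $(n_j)$.

The points whose full orbits stay in $\bigcup K_n$ form a compact invariant set. The itinerary map on this set is continuous, and its image contains all periodic sequences. It is therefore onto the shift.

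Finally, (a), (b) and the disjointness of the $K_n$ are open conditions on finitely many continuous maps. They persist when $\rho,A,D$ are changed slightly. ∎

## 7. Radius between One Half and One

In this section $1/2<\rho<1$. We verify the hypothesis of Proposition 6.1 for
$$A=\rho,\qquad D=\rho^2-1-2\eta,$$
with $\eta>0$ small.

### 7.1 A Homoclinic Loop

For a null solution, put $\Phi^2=f_1^2+f_2^2=f_0^2+k^2$ and $h=x_0/\Phi$. Equations (5.5) and $(F,X)=0$ give
$$x_1=h\,\frac{f_0f_1+kf_2}\Phi,\qquad x_2=h\,\frac{f_0f_2-kf_1}\Phi.$$
It follows that
$$k'=2h^2\big(\Phi^2-\rho f_0f_1-\rho kf_2\big),\qquad(\log h)'=-k\,\frac{\rho f_1+2\mu x_0}{\Phi^2}. \tag{7.1}$$
In the variables $(m,f_1,f_2,k,h)$, the system extends analytically to $h=0$ wherever $\Phi>0$.

Put $w=1-m$. Then $f_0=-\rho w$, and (5.3) gives
$$f_1=w\,\phi(m)+\frac\eta m-\frac{k^2+4sx_0}{2m},\qquad\phi(m)=\frac{(1-\rho^2)(1+m)}{2m}-\rho^2. \tag{7.2}$$
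When $\eta=k=h=0$, this yields $m'^2=w^2(\rho^2-\phi^2)$.

The function $\phi$ decreases from $\rho$ at $m_*=(1-\rho)/(3\rho-1)$ to $\phi_1=1-2\rho^2$ at $m=1$. Our assumption on $\rho$ says exactly that $|\phi_1|<\rho$. So there is a loop, homoclinic to the point $m=1$, $F=0$, with a simple turning point at $m_*$. Put
$$\omega=\sqrt{\rho^2-\phi_1^2},\qquad\eta_0=\frac{\rho\eta}\omega,\qquad c=\int_{\rm loop}2\rho^2w^2(1+\phi)\,d\tau\in(0,\infty).$$

On the section $f_2=0$ near the turning point, the implicit function theorem gives coordinates
$$K=k/\eta_0,\qquad z=ch^2/\eta_0.$$

### 7.2 The Separatrix Map

**Lemma 7.1.** *Let $(K,z)$ range over a compact subset of $\{z\ge0,\ |K+z/2|<1\}$, and put $\beta=K+z/2$. For small $\eta$, the solution returns to the section. Uniformly as $\eta\to0$,*
$$\frac{\bar h}h\to\frac{1-\beta}{1+\beta},\qquad\bar K=K+\frac{z+\bar z}2+o(z).$$
*At $h=0$, the ratio is interpreted through (7.1).*

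*Proof.* We work under provisional bounds $k=O(\eta)$ and $h^2=O(\eta)$, with constants larger than those in the conclusion. The estimates below show that these bounds persist until the return. By (7.1) and (7.2),
$$k'=O(h^2\Phi^2),\qquad(\log h)'=O(\eta/\Phi),\qquad f_1=w\phi+\eta/m+O(\eta^2+\eta\Phi^2).$$
Fix a small $\delta$ and a large $C$, and divide the trip into three ranges.

*The range $w\ge\delta$.* Here the solution converges to the loop as $\eta\to0$. The change in $\log h$ is $O(\eta)$. By (7.1), on each of the outgoing and incoming halves, $k$ increases by $h^2(c/2+O(\delta^2)+o(1))$.

*The range $C\eta\le w\le\delta$.* Here $\Phi$ is comparable to $w$, and
$$f_2^2=k^2+f_0^2-f_1^2=\omega^2w^2\big(1+O(\delta+1/C)\big).$$
Thus $w$ is monotone, and $d\tau$ is comparable to $|dw|/w$. The change in $\log h$ is $O(1/C)$, and the change in $k$ is $O(h^2\delta^2)$.

*The range $w\le C\eta$.* Here $\kappa\to-\phi_1$, and the terms of (5.2) quadratic in $X$ are $O(\eta^3)$. On bounded time intervals, $F/\eta$ and a rescaling of $X$ therefore converge to solutions of the same linear system
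$$y_0'=\rho y_2,\qquad y_1'=-\phi_1y_2,\qquad y_2'=\rho y_0+\phi_1y_1.$$
Introduce
$$y_c=\frac{\phi_1y_0+\rho y_1}\omega,\qquad y_\pm=\frac{\rho y_0+\phi_1y_1}\omega\pm y_2.$$
Then $y_c$ is constant, $y_\pm$ is proportional to $e^{\pm\omega\tau}$, and the quadratic form is $y_+y_--y_c^2$.

To leading order, (7.2) gives $f_c=\eta_0$. Hence $f_+f_-=\eta_0^2-k^2$. This is positive, because on entry $k/\eta_0$ is close to $\beta$.

Both $f_\pm$ are negative on entry. So $F$ follows one branch of a hyperbola, and $w$ returns to $C\eta$ after a bounded time. During this time $k$ changes by $o(h^2)$.

The change of coordinates is a boost, so (5.5) keeps its form. It gives
$$(f_c\pm k)\,x_\pm=f_\pm x_c.$$
At the two ends of the hyperbola, $h=x_0/\Phi$ tends to $|x_\pm/f_\pm|=|x_c|/(\eta_0\pm k)$. Thus, as $C\to\infty$, the factor by which $h$ changes tends to $(\eta_0-k)/(\eta_0+k)$.

Let $\eta\to0$, and then let $\delta\to0$ and $C\to\infty$. The three estimates combine to give the lemma. ∎

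### 7.3 Verification of the Criterion

The points with $z=0$ are fixed by the return map. For small $\eta$, they give cycles $O_\ell$ for $0.85<\ell/\eta_0<0.9995$, and
$$\Delta(K\eta_0)\to\log\frac{1+K}{1-K}$$
uniformly. In particular $\Delta>0$, and we may choose $\ell_0\in(0.94\eta_0,0.96\eta_0)$ with $\Delta'(\ell_0)>0$.

Put $\alpha=K-z/2$ and $\beta=K+z/2$. Consider the square
$$-0.99\le\alpha\le-0.9,\qquad0.9\le\beta\le0.99.$$
As long as $0.89\le\beta\le0.999$ and $z\le2$, Lemma 7.1 gives
$$\bar z\le0.004\,z,\qquad\bar\beta=\beta+\bar z+o(z).$$
For a starting point in the square, the total change in $\beta$ is therefore less than $0.009$, and these bounds hold for all forward iterates. The solution tends to a cycle, and
$$|k_+/\eta_0-\beta|<0.009.$$
By time reversal, it also comes from a cycle, and $|k_-/\eta_0-\alpha|<0.009$.

The continuous function $k_-+\ell_0$ thus has opposite signs on the sides $\alpha=-0.99$ and $\alpha=-0.9$. Its zero set contains a connected set joining the sides $\beta=0.9$ and $\beta=0.99$. On those two sides, $k_+-\ell_0$ has opposite signs.

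The image of this connected set in the circle of solutions leaving $O_{\ell_0}$ contains the arc required by Proposition 6.1.

## 8. The Inscribed Disk

In this section $\rho=1$ and $D=-4$. The loop of Section 7 degenerates, but the null solutions satisfy a simple equation. A dot denotes the derivative $m\,d/d\tau$.

### 8.1 The Cycles

Let $A>2$. For $X=0$ we have $p=\ell^2-4$ and $f_1=f_0-p/(2m)$. Hence
$$\dot m^2=(2\ell^2-4)m^2-Apm-p^2/4.$$
For $0<\ell<\sqrt2$, the right side has two simple positive roots. We obtain a family of cycles, of period $2\pi/\sqrt{4-2\ell^2}$ in the dotted time.

On a null solution, $s=m\mu$. Equations (5.2) and (5.5) give $\dot s=-ks$. Since $s$ is linear in $X$, and is nonzero on $n_\pm$ when $p\ne0$, we conclude that
$$\Delta(\ell)=\frac{2\pi\ell}{\sqrt{4-2\ell^2}}.$$
Both $\Delta$ and $\Delta'$ are positive.

### 8.2 An Oscillator

Consider null solutions with $\mu>0$. Put $q=x_2/\mu$, so that $\mu=2x_0/(1+q^2)$. By (5.5),
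$$f_0=\frac{px_0}{2s}-kq,\qquad p=k^2-4+4sx_0.$$
Thus $(x_0,q,s,k)$, with $x_0,s>0$, are coordinates on this part of the null set. In the time $t$, equations (5.2) become
$$(x_0)_t=q,\qquad q_t=\frac{1+q^2}{2x_0}+\frac{px_0}{2s^2},\qquad s_t=-k,\qquad k_t=2x_0.$$

Put $y=\sqrt{x_0}\,e^{i\vartheta}$, where $\vartheta_t=1/(2x_0)$. The first two equations say that $y_{tt}=py/(4s^2)$. Since the dot is $s\,d/dt$, the function $Y=\sqrt s\,y$ satisfies
$$\ddot Y+2k\dot Y+(1+k^2/2)Y=0,\qquad\dot k=2|Y|^2. \tag{8.1}$$

With $V=\dot Y+kY/2$, the old variables are recovered from
$$|Y|^2=sx_0,\qquad\bar YV=\tfrac12s^2(q+i),\qquad m=2|V|^2/s^2. \tag{8.2}$$
So these null solutions correspond, modulo rotation of $Y$, to the solutions of (8.1) with $\operatorname{Im}\bar Y\dot Y>0$. Substitution in $A=m-f_0$ gives
$$A=\frac E{\operatorname{Im}\bar Y\dot Y},\qquad E=|\dot Y+kY|^2+(1-k^2/2)|Y|^2-|Y|^4,\qquad\dot E=-2kE. \tag{8.3}$$

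**Lemma 8.1.** *Every solution of (8.1) with $(Y,\dot Y)\ne0$ exists for all time and has finite limits $k_-<0<k_+$. These limits are analytic functions of the initial data, and $k_++k_-$ is not identically zero.*

*Proof.* The derivative of $H=|Y|^2+|\dot Y|^2/(1+k^2/2)$ is
$$\dot H=-k|\dot Y|^2\Big(\frac4{1+k^2/2}+\frac{\dot k}{(1+k^2/2)^2}\Big).$$
While $k\le0$, the linear equation for $Y$ has bounded coefficients, and $H$ is nondecreasing.

Suppose that $k\le0$ for all forward time. Then $\int|Y|^2<\infty$. For a linear equation with bounded coefficients, this implies $(Y,\dot Y)\to0$, a contradiction. So $k$ becomes positive. From then on $H$ is nonincreasing, $Y$ is bounded, and the solution exists for all forward time.

Suppose that $k\to\infty$. In the time $\int k$, the pair $(Y,\dot Y/k)$ satisfies a linear system whose matrix tends to $\begin{pmatrix}0&1\\-1/2&-2\end{pmatrix}$. This matrix is stable, so $Y$ decays exponentially. Then $\int|Y|^2<\infty$ and $k$ is bounded, again a contradiction.

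Hence $k\to k_+\in(0,\infty)$, and $(Y,\dot Y)\to0$ exponentially. Near the limit point, the convergence is uniform for complexified initial data. So $k_+$ is analytic. Time reversal gives the statements about $k_-$.

Finally, let $\beta^2=1+c^2/2$ with $\beta>0$, and let $\varsigma$ be the dotted time. Then
$$Y=\beta\operatorname{sech}\beta\varsigma,\qquad k=c+2\beta\tanh\beta\varsigma$$
solves (8.1), and $k_++k_-=2c$. ∎

If $A>2$ and $k_+^2<2$, then the null solution tends to the cycle $O_{k_+}$. Indeed, (8.3) shows that $E=As^2/2$ is eventually comparable to $|Y|^2+|V|^2$. Also $|Y||V|\ge s^2/2$. So both $|Y|$ and $|V|$ are comparable to $s$, which tends to zero. By (8.2), $x_0\to0$ while $m$ stays bounded above and below. The same argument applies in backward time.

### 8.3 Verification of the Criterion

Consider the initial data
$$k=0,\qquad Y=\alpha,\qquad\dot Y=\xi+i\beta,\qquad\alpha,\beta>0.$$
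Time reversal combined with complex conjugation sends $\xi$ to $-\xi$ and $k_\pm$ to $-k_\mp$. Thus $k_++k_-$ is odd in $\xi$.

This function is not identically zero on our initial data. Otherwise it would vanish on an open subset of the connected set $\{(Y,\dot Y)\ne0\}$, contrary to Lemma 8.1. Therefore
$$k_++k_-=\xi^j\,\chi(\alpha,\beta,\xi),\qquad j\text{ odd},\quad\chi(\alpha,\beta,0)\not\equiv0. \tag{8.4}$$

On $\xi=0$ we have $A=(\alpha^2+\beta^2-\alpha^4)/(\alpha\beta)$. The level curve $A=5/2$ has a regular branch that tends to the origin with $\beta/\alpha\to2$.

We claim that $k_+\to0$ along this branch. For small data, $|Y|^2\le H(0)\le1/4$ at all later times. As long as $k^2\le1/2$, we have $E\ge|Y|^2/2$, so that
$$\frac{dE}{dk}=-\frac{kE}{|Y|^2}\le-\frac k2.$$
Hence $k_+^2\le4E(0)$, which proves the claim.

Since $k_+>0$, it is not constant on the branch. So there is a nonempty open set of $(\alpha,\beta)$ on which $A>2$, $k_+=-k_-<\sqrt2$, and the map $(\alpha,\beta)\mapsto(A,k_-)$ has rank two. Choose a point of this set at which $\chi\ne0$.

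The level curve of $(A,k_-)$ through the chosen point is parameterized by $\xi$. By (8.4), $k_++k_-$ changes sign along it. With $\ell_0=-k_-$, this is the arc required by Proposition 6.1.

### 8.4 Proof of Theorem C

For $1/2<\rho<1$, apply Proposition 6.1 using Section 7. For $\rho=1$, apply it using Section 8.3. We obtain an $L$-horseshoe on a level $(A,D,\varepsilon)$ with $\varepsilon>0$ and $x_0>0$.

Rescale so that $X\in\mathbf H$. Since $\rho\le1$, the star condition holds. On the compact invariant set, $\mu$ is bounded above and away from zero, so returning to the time $t$ preserves the horseshoe.

In both cases $D<0$ and $A>0$, so (5.4) gives $d<0$ for small $\varepsilon$. Persistence in $(A,D)$ gives an open set of values $(d,\mathcal A)$.

The horseshoe at $\rho=1$ also persists for $\rho$ slightly larger than $1$. The star condition continues to hold there, because $r$ is bounded on the horseshoe. This proves Theorem C. ∎

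## 9. Research Problems

1. The loop of Section 7 shrinks to a point at $\rho=1/2$. Is the extremal flow free of chaos for $\rho\le1/2$?
2. Does chaos occur for the circumscribed disk? Does it occur at the values $\rho=1.1$, $d=9/4$, $\mathcal A=3$ plotted in [HV]?
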